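# The cost of splitting trajectories for HyLTL with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location of a hybrid automaton can require a constraint to hold along a trajectory, but not to fail somewhere on it. The translation of HyLTL into hybrid automata therefore splits trajectories with an auxiliary action. We determine how much splitting is necessary, in the original semantics of the logic, for formulas whose constraints contain no derivatives and automata with no auxiliary variables. We prove a gap theorem: the number of split trajectories can be kept bounded, or made to grow arbitrarily slowly, or must grow linearly. We then give two families of formulas with $O(n)$ distinct subformulas. In the first, bounded splitting is possible, but the best bound is $2^{2^n}-1$. In the second, splitting $2^n$ trajectories per trace is enough, but any automaton that splits sublinearly has at least $2^{2^n-1}$ locations, and any automaton of singly exponential size splits all but an exponentially small fraction of some trace. Both double exponentials are matched by upper bounds.

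## 1 Introduction

*Hybrid systems* alternate continuous trajectories with discrete actions, and their specifications must refer to both. The logic HyLTL [3] does so by using actions and flow constraints as the atoms of LTL. A system is verified by turning the negated specification into a hybrid automaton and analysing its product with the system.

Negated constraints are an obstacle to this approach. A trajectory satisfies $\neg(x\ge 0)$ if $x$ is negative at *some* instant, whereas the constraints of a location apply at *every* instant. Bresolin [4] overcomes this with an auxiliary action $T$ that splits a trajectory where the violation occurs. The result is a formula of linear size with positive constraints only, and then an automaton of at most exponential size. In the correctness proof, every trajectory that violates a constraint is split. Each split adds a discrete transition to the runs of the product, so it is natural to ask how many are needed, and how large an automaton must be to avoid the others. To our knowledge these questions have not been studied.

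The closest results concern finite words. Kuperberg [9] and Iosti, Kuperberg and Moreau [8] study monotone languages, where no negative information is needed at all. Aaronson, Grier and Schaeffer [1] prove that the certificate complexity of a regular language is constant or linear. Their measure covers members and non-members together, and is linear already for "some letter is $0$". We need a one-sided measure, on infinite words. On finite words, bounded one-sided certificates correspond to the polynomial closure of a lattice of languages, characterized by Branco and Pin [2] (see also [11]). Our gap theorem builds on their idea.

In this paper we consider formulas whose constraints contain no derivatives. As in [4], automata use only the variables of the formula. The size of a formula counts its distinct subformulas. We prove the following.

* Every formula needs bounded, arbitrarily sparse, or linear splitting (Theorem 1). For polynomial constraints the class is computable, and recognizing the linear class is PSPACE-complete (Theorem 2).
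* In the bounded class, doubly exponentially many split trajectories are always sufficient and sometimes necessary (Theorems 1 and 3).
* An automaton of doubly exponential size always achieves the best possible splitting, and this size cannot be avoided (Theorems 1 and 4). There are bounded formulas of size $O(n)$ for which every automaton with $2^{O(n)}$ locations must split all but an $O(n/2^n)$ fraction of the trajectories of some model.

Thus, among constructions of singly exponential size, splitting everything is essentially optimal, even for formulas that need only boundedly many splits. Theorems 1 and 2 use the convention of [4] that trajectories need not be continuous. The lower bounds of Theorems 3 and 4 use only smooth trajectories.

## 2 Preliminaries

We recall the definitions of [4]. Let $X$ be a finite set of real variables and $A$ a finite set of actions. A *trajectory* is a map $\tau$ from an interval $[0,d]$, with $d\ge0$, to valuations of $X$, differentiable almost everywhere. A *flow constraint* is an equation or inequality over the variables and their derivatives. A trajectory *respects* it if it holds at every instant, with nothing required of a derivative where it is undefined. A *state constraint* is a flow constraint $f$ without derivatives. Its dual $\bar f$ holds at exactly the valuations where $f$ fails. A *jump constraint* relates the valuations before and after an action.

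A *hybrid trace* is an infinite sequence $\alpha=\tau_1a_1\tau_2a_2\ldots$ of trajectories and actions. Formulas of HyLTL are built from flow constraints and actions with the boolean connectives and the operators $\mathbf X,\mathbf U,\mathbf R,\mathbf F,\mathbf G$ of LTL. At position $i$, a constraint holds if $\tau_i$ respects it, and an action $a$ holds if $i>1$ and $a_{i-1}=a$. A *model* of $\varphi$ is a trace where $\varphi$ holds at position $1$. The *size* $|\varphi|$ is the number of distinct subformulas plus $|A|$.

A *hybrid automaton with Büchi condition* (BHA) has finitely many locations, some initial and some final, each with a set of flow constraints. Each of its edges carries an action and a set of jump constraints. It accepts $\alpha$ if there is a sequence of locations $\ell_1\ell_2\ldots$ such that:

1. $\ell_1$ is initial, and final locations occur infinitely often;
2. $\tau_i$ respects the constraints of $\ell_i$;
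3. there is an edge $(\ell_i,a_i,\ell_{i+1})$ whose constraints hold between the last state of $\tau_i$ and the first state of $\tau_{i+1}$.

The constraints of an automaton are arbitrary and may contain derivatives.

### 2.1 Splittings and budgets

A *splitting* of $\alpha$ is obtained by cutting each $\tau_i$ at finitely many instants, possibly none, and inserting the action $T$ at each cut. The pieces are restrictions of $\tau_i$ to closed intervals, which may be single points. The *split set* is the set of positions $i$ such that $\tau_i$ is cut.

**Definition 1.** A *translation* of $\varphi$ is a BHA over $X$ and $A\cup\{T\}$ that accepts some splitting of a trace $\alpha$ if and only if $\alpha$ is a model of $\varphi$.

**Definition 2.** A *budget* is a nondecreasing function $g:\{1,2,\ldots\}\to\mathbb N$. A set $S$ of positions is *within* $g$ if $|S\cap[1,k]|\le g(k)$ for every $k$. A translation *meets* $g$ if every model has an accepted splitting whose split set is within $g$. The budget is *sufficient* for $\varphi$ if some translation meets it.

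We say that $\tau'$ *imitates* $\tau$ if the two have the same first state and the same last state, and $\tau'$ respects every flow constraint that $\tau$ respects. The definition of acceptance gives the following property.

> $(*)$ If any number of unsplit trajectories of an accepted splitting are replaced by imitations, the result is accepted.

## 3 From splittings to certificates

In this section and the next we fix a formula $\varphi$ whose set of constraints $FC$ consists of state constraints.

The *type* of a valuation is the set of constraints in $FC$ that it satisfies. We call such sets *point types*. The type of a trajectory is the intersection of the types of its values. Let $\Sigma$ be the set of triples $(a,s,r)$ where $a\in A\cup\{\bot\}$, $r$ is a point type, and $s\subseteq r$ is an intersection of point types. We order $\Sigma$ by putting $(a,s,r)\le(a,s',r)$ when $s\subseteq s'$, and we order words letter by letter. To *raise* a word is to replace it by a larger or equal one.

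A trace $\alpha$ determines a word $w(\alpha)\in\Sigma^\omega$. Its $i$-th letter consists of $a_{i-1}$ (with $a_0=\bot$), the type of $\tau_i$, and the type of the last state of $\tau_i$. The third component is needed because jump constraints can inspect the last state without any split. Let $L$ be the set of words of models of $\varphi$. A trace $\alpha$ is a model if and only if $w(\alpha)\in L$. The language $L$ is defined by a discrete LTL formula $\gamma$ with $O(|\varphi|)$ subformulas, which says that $\varphi$ holds and that $\bot$ occurs exactly at the first position.

**Definition 3.** A set $C$ of positions is a *certificate* for $w$ if every $w'\ge w$ that agrees with $w$ on $C$ belongs to $L$.

The next two lemmas show that certificates measure splitting exactly.

**Lemma 1.** *For every $w\in L$ there is a model $\alpha_w$ such that, in every translation of $\varphi$, the split set of every accepted splitting of $\alpha_w$ is a certificate for $w$.*

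*Proof.* Choose a valuation $v_r$ of each point type $r$. Given a letter $(a,s,r)$, let $r_1,\ldots,r_k$ be all the point types containing $s$. Let $\tau_{s,r}$ be the step function that takes the values $v_r,v_{r_1},\ldots,v_{r_k},v_r$ for one time unit each. Its type is $s$, and its last state has type $r$.

If $(a,s,r)\le(a,s',r)$, then $\tau_{s',r}$ imitates $\tau_{s,r}$. Indeed, its derivative is zero wherever it is defined, and each of its values is taken by $\tau_{s,r}$ with derivative zero.

Let $\alpha_w$ be the trace with word $w$ made of these trajectories. Consider an accepted splitting with split set $C$, and let $w'\ge w$ agree with $w$ on $C$. By $(*)$, a splitting of $\alpha_{w'}$ is accepted. Hence $w'\in L$. ∎

**Lemma 2.** *There is a translation $\mathcal H^*$ of $\varphi$ with $2^{2^{O(|\varphi|)}}$ locations and the following property. For every trace $\alpha$ and certificate $C$ for $w(\alpha)$, it accepts a splitting of $\alpha$ whose split set is contained in $C$, with at most $|FC|$ cuts per trajectory.*

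*Proof.* Write a pair $(w,C)$ as a word over $\Sigma\times\{0,1\}$. The pairs where $C$ is not a certificate for $w$ are recognized by a Büchi automaton with $2^{O(|\varphi|)}$ states, which guesses $w'$ and runs an automaton for $\neg\gamma$ on it [14]. By complementation [12], the remaining pairs are recognized by a Büchi automaton $\mathcal B$ with $2^{2^{O(|\varphi|)}}$ states.

A location of $\mathcal H^*$ is a pair $(e,P)$, where $e$ is a transition of $\mathcal B$, with label $((a,s,r),b)$ say, and $P\subseteq FC\setminus s$. Its flow constraints are $s$, and it is final if the source of $e$ is final. The *entry* of $e$ is $(e,FC\setminus s)$ if $b=1$, and $(e,\emptyset)$ if $b=0$. The initial locations are the entries of the transitions with initial source and $a=\bot$. There are two kinds of edges.

* For $f\in P$, a $T$-edge leads from $(e,P)$ to $(e,P\setminus\{f\})$. It requires $\bar f$ and leaves the variables unchanged.
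* Let $e'$ be a transition that starts where $e$ ends and whose label has action $a'\in A$. An $a'$-edge leads from $(e,\emptyset)$ to the entry of $e'$. It requires the valuation before the jump to have type $r$.

An accepting run on a splitting of $\alpha$ yields an accepting run of $\mathcal B$ on some pair $(u,C)$. The constraints ensure that $u\le w(\alpha)$, with equality on $C$. Since $C$ is a certificate for $u$, the trace $\alpha$ is a model.

Conversely, let $C$ be a certificate for $w(\alpha)$. Follow an accepting run of $\mathcal B$ on $(w(\alpha),C)$. For each $i\in C$ and each constraint violated by $\tau_i$, cut $\tau_i$ at one instant of violation. This gives the required splitting. Finally, the set of all positions is a certificate for every word of $L$, so $\mathcal H^*$ is a translation. ∎

**Corollary 1.** *A budget $g$ is sufficient for $\varphi$ if and only if every $w\in L$ has a certificate within $g$. The automaton $\mathcal H^*$ meets every sufficient budget.*

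## 4 A gap theorem

### 4.1 Stable languages

Write $\gamma$ using only $\neg,\wedge,\mathbf X,\mathbf U$. Let $Q$ be the set of all assignments of bits to its subformulas, and put $N=|Q|=2^{O(|\varphi|)}$. Each letter $\sigma$ defines a map $\delta_\sigma:Q\to Q$, which computes the truth values at a position from those at the next one. In $p=\delta_\sigma(q)$, atoms are read from $\sigma$, boolean connectives are evaluated within $p$, and

$$p(\mathbf X\chi)=q(\chi),\qquad p(\chi\,\mathbf U\,\chi')=p(\chi')\vee\big(p(\chi)\wedge q(\chi\,\mathbf U\,\chi')\big).$$

For $z=\sigma_1\ldots\sigma_k$ we put $\delta_z=\delta_{\sigma_1}\circ\cdots\circ\delta_{\sigma_k}$.

**Lemma 3.** *Let $w=z_1z_2\ldots$ and $w'=z'_1z'_2\ldots$, where all factors are finite and nonempty and $\delta_{z_i}=\delta_{z_i'}$ for every $i$. Then $w\in L$ if and only if $w'\in L$.*

*Proof.* We show by induction that each subformula $\psi$ has the same value at the start of $z_i$ in $w$ as at the start of $z_i'$ in $w'$, for all $i$. If $\psi$ is not an until, the $\psi$-bit of $\delta_{z_i}(q)$ depends only on the bits of $q$ for proper subformulas of $\psi$, and the claim follows.

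Let $\psi=\chi\,\mathbf U\,\chi'$. Take the truth values at the start of $z_{i+1}$, overwrite the $\psi$-bit by $0$ or by $1$, and apply $\delta_{z_i}$. Call the resulting $\psi$-bits $E_i$ and $E_i'$. Then $E_i$ says that the until is fulfilled inside $z_i$, and $E_i'$ says that either this happens or $\chi$ holds throughout $z_i$. By the inductive hypothesis these bits are the same in both words. They determine the value of $\psi$ at the start of $z_i$, which is true if and only if $E'_i\wedge\cdots\wedge E'_{j-1}\wedge E_j$ holds for some $j\ge i$. ∎

The following condition adapts the inequality of Branco and Pin [2] to infinite words.

**Definition 4.** A *shield* in a word consists of three adjacent nonempty factors $x,y,z$ such that $\delta_x=\delta_y=\delta_z$ is idempotent. Its *core* is the occurrence of $y$. The language $L$ is *stable* if, for every $w\in L$ and every finite or infinite family of pairwise disjoint shields in $w$, raising $w$ inside the cores always gives a word of $L$.

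**Lemma 4.** *If $L$ is not stable, there is $\varepsilon>0$ such that every sufficient budget satisfies $\liminf_k g(k)/k\ge\varepsilon$.*

*Proof.* Take a counterexample to stability, in which the cores $y_i$ are raised to $y_i'$. The pair $(\delta_{y_i},\delta_{y'_i})$ takes finitely many values. By Lemma 3 we may choose one representative $y\le y'$ for each value, so that all $y_i$ have length at most some $\lambda$. Let $u_1,u_2,\ldots$ be the factors outside the shields, the last being infinite if the family is finite. By Lemma 3 again, for all exponents $m_i\ge3$ the word

$$w=u_1\,y_1^{m_1}\,u_2\,y_2^{m_2}\ldots$$

belongs to $L$. It leaves $L$ if, for every $i$, one copy of $y_i$ other than the first and the last is raised to $y_i'$.

Suppose that $\liminf_k g(k)/k<1/\lambda$. We choose the exponents in order. If $P$ letters precede the $i$-th power, take $k$ with $g(k)<(k-P)/\lambda-3$ and put $m_i=\lfloor (k-P)/|y_i|\rfloor$. The power then ends by position $k$, and $m_i-2>g(k)$. Every set within $g$ therefore misses an inner copy in every power, and is not a certificate for $w$. By Corollary 1, $g$ is not sufficient. Take $\varepsilon=1/\lambda$. ∎

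### 4.2 Skeletons

We now show that cores can cover all but a bounded number of the positions of any finite word. Lemma 5 is a version, for maps on a finite set, of the summary theorem of Gimbert, Mascle and Totzke [7, Theorem 26]. We include a direct proof.

**Lemma 5.** *There is $K=2^{O(N^2\log N)}$ such that every finite word has a family of shields, each with a level in $\{1,\ldots,N\}$, satisfying the following.*

1. *The shields of each level are pairwise disjoint, and are disjoint from the cores of smaller levels.*
2. *At most $K$ positions lie outside all cores.*

We call these remaining positions the *skeleton* of the word.

*Proof.* The *rank* of a nonempty word $z$ is the size of the image of $\delta_z$. We give the empty word rank $N+1$. The rank of a factor is at least the rank of the whole word. Put $\kappa=N^N2^N$, $K_{N+1}=0$ and $K_\rho=4\kappa^2(K_{\rho+1}+1)$. We prove by downward induction on $\rho$ that words of rank at least $\rho$ have such a family, with levels at least $\rho$ and at most $K_\rho$ uncovered positions. The lemma follows with $K=K_1\le(5\kappa^2)^N$.

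The case $\rho=N+1$ is trivial. Otherwise, repeatedly remove the shortest prefix of rank $\rho$. This gives a factorization $z=z_1\ldots z_mz_{m+1}$, where $z_{m+1}$ has rank greater than $\rho$, and each other piece is a word of rank greater than $\rho$ followed by a letter. Every product $z_i\ldots z_j$ with $i\le j\le m$ has rank exactly $\rho$.

Colour each index $1\le i<m$ by the pair formed by $\delta_{z_1\ldots z_i}$ and the image of $\delta_{z_{i+1}}$. There are at most $\kappa$ colours. Suppose that $i<j$ have the same colour $(h,I)$, and let $e=\delta_{z_{i+1}\ldots z_j}$. The image of $e$ is contained in $I$ and has the same size, so it equals $I$. Since $h\circ e=h$ has an image of size $\rho$, the map $h$ is injective on $I$. Thus $e(q)$ is the unique element of $I$ with the same $h$-image as $q$. It follows that $e$ is idempotent and depends only on the colour.

Divide the coloured indices into consecutive groups of $\kappa+1$, with at most $\kappa$ left over. In each group $G$ choose two indices $i_G<j_G$ of equal colour, and give $G$ that colour. Now take the first group $G$, and the last group $G'$ with the same colour. If $G\ne G'$, the four indices $i_G<j_G<i_{G'}<j_{G'}$ delimit a shield, to which we give level $\rho$. Repeat on the groups after $G'$.

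Each repetition exhausts a colour, so at most $2\kappa$ groups are selected. If $i$ belongs to any other group, then $z_i$ lies in a core. Hence at most $2\kappa(\kappa+1)+\kappa+2\le4\kappa^2$ pieces lie outside the cores. Apply the inductive hypothesis to each of them, after removing the last letter of those of rank $\rho$. The new shields avoid the cores of level $\rho$, and at most $K_\rho$ positions remain uncovered. ∎

**Lemma 6.** *Let $L$ be stable and $w\in L$. Choose finitely or infinitely many disjoint finite factors of $w$. Raising $w$ inside these factors, but outside their skeletons, gives a word of $L$.*

*Proof.* Perform the raising in $N$ steps, treating at step $\rho$ the cores of level $\rho$ in all the factors. By Lemma 5, the shields of level $\rho$ are pairwise disjoint and have not been changed by earlier steps. By stability, each step preserves membership in $L$. ∎

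### 4.3 The three classes

**Theorem 1.** *Let $\varphi$ be a HyLTL formula with state constraints only. There is $K=2^{2^{O(|\varphi|)}}$ such that exactly one of the following holds.*

* *$\varphi$ is **bounded**: the constant budget $K$ is sufficient.*
* *$\varphi$ is **sparse**: no constant budget is sufficient, but every unbounded budget with $g(1)\ge K$ is.*
* *$\varphi$ is **linear**: for some $\varepsilon>0$, every sufficient budget satisfies $\liminf_k g(k)/k\ge\varepsilon$.*

*Moreover, a single translation with $2^{2^{O(|\varphi|)}}$ locations meets all sufficient budgets.*

*Proof.* The cases are mutually exclusive, and the last claim follows from Lemma 2 and Corollary 1. If $L$ is not stable, $\varphi$ is linear by Lemma 4. Assume that $L$ is stable, and take $K$ from Lemma 5.

Let $g$ be unbounded with $g(1)\ge K$. Choose $1=k_1<k_2<\cdots$ with $g(k_j)\ge jK$, and divide $w\in L$ into the intervals $[k_j,k_{j+1})$. By Lemma 6, the union of their skeletons is a certificate. For $k\in[k_j,k_{j+1})$ it has at most $jK\le g(k)$ elements in $[1,k]$. Hence $g$ is sufficient.

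If some word of $L$ has no finite certificate, then $\varphi$ is sparse. Otherwise each $w\in L$ has a certificate contained in some interval $[1,k]$. Let $C$ be the skeleton of the prefix of length $k$, and let $w'\ge w$ agree with $w$ on $C$. Raising first the positions after $k$ keeps the word in $L$, by the choice of $k$. Raising then the prefix keeps it in $L$, by Lemma 6. So $C$ is a certificate of size at most $K$, and $\varphi$ is bounded. ∎

All three cases occur. If $f$ is $x\ge0$, Corollary 1 shows that $\mathbf F\neg f$ is bounded, $\mathbf{GF}\neg f$ is sparse and $\mathbf G\neg f$ is linear. No formula requires an intermediate rate such as $\log k$ or $\sqrt k$.

### 4.4 Deciding the class

**Theorem 2.** *For formulas whose constraints are polynomial state constraints with rational coefficients, the class in Theorem 1 is computable. Deciding whether such a formula is linear is PSPACE-complete.*

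*Proof.* A triple $(a,s,r)$ with $s\subseteq r$ belongs to $\Sigma$ if and only if some valuation has type $r$ and, for each $f\in FC\setminus s$, some valuation satisfies $s$ and $\bar f$. This can be tested in polynomial space [6]. By the proof of Theorem 1, $\varphi$ is linear if and only if $L$ is not stable.

We use the standard property of the LTL tableau. The truth values along a word $\sigma_1\sigma_2\ldots$ form the unique sequence $(q_i)$ with $q_i=\delta_{\sigma_i}(q_{i+1})$ that meets, for each subformula $\chi\,\mathbf U\,\chi'$, the *fairness condition* "$q_i(\chi\,\mathbf U\,\chi')=0$ or $q_i(\chi')=1$" infinitely often.

Consider the graph on $Q\times Q$ with the following edges. The second kind is modelled on the pattern for infinite ambiguity of Weber and Seidl [15].

* A *plain* edge reads a letter $\sigma$ in both components, and leads from $(\delta_\sigma(p),\delta_\sigma(q))$ to $(p,q)$.
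* A *special* edge reads nonempty words $y\le y'$ in the two components, and leads from $(p,q)$ to $(p,q')$, provided that $\delta_y$ fixes $p$, $q$ and $q'$, and $\delta_{y'}(q')=q$.

Mark each edge with the fairness conditions met in each component while its words are read. We claim that $L$ is not stable if and only if there is an infinite path that sees every mark infinitely often and starts from a pair with $p(\gamma)=1$ and $q(\gamma)=0$.

Given such a path, choose for each special edge an exponent $k\ge1$ such that $\delta_y^k$ is idempotent. Replace its two words by $y^{3k}$ and $y^ky'y^{2k-1}$. Both components still carry consistent and fair sequences, so the first spells a word in $L$ and the second a word outside $L$. The two words differ only in the cores of the shields $y^k,y^k,y^k$.

Conversely, if $L$ is not stable, the proof of Lemma 4 gives
$$u_1\,y_1^4\,u_2\,y_2^4\ldots\in L,\qquad u_1\,y_1y_1'y_1^2\,u_2\,y_2y_2'y_2^2\ldots\notin L.$$
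The truth values at both ends of each pair of factors $(y_i^3,\;y_iy_i'y_i)$ lie in the image of the idempotent $\delta_{y_i}$, so they are fixed by it. These pairs are therefore special edges, and the remaining letters are plain edges. This proves the claim.

Such a path can be guessed as a lasso in polynomial space. To test a special edge, guess $y$ and $y'$ from right to left, storing four current elements of $Q$ and the marks. If $L$ is stable, then $\varphi$ is bounded exactly when every word of $L$ has a finite certificate. This is a sentence of monadic second-order logic over $(\mathbb N,<)$, and so is decidable [5].

For hardness we reduce from LTL satisfiability [13]. Replace the propositions of a formula by $x_1\ge0,\ldots,x_n\ge0$, and add the conjunct $\mathbf G\neg(x_0\ge0)$. If the formula is unsatisfiable, the result is bounded. Otherwise $L$ contains a word in which every last state satisfies $x_0\ge0$. Any single letter of this word can be raised so as to leave $L$, so the result is linear. ∎

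## 5 Two doubly exponential lower bounds

Theorem 1 contains two double exponentials, one for the number of split trajectories and one for the number of locations. We now show that both are necessary.

Fix $n\ge1$ and put $M=2^n$. We use one action and the variables $x_0,\ldots,x_n$. Let $f$ be the constraint $x_0\ge0$, and $b_j$ the constraint $x_j=1$. For a formula $\theta$ over $f,b_1,\ldots,b_n$, define

$$\Phi(\theta)=\mathbf G\bigwedge_{j=1}^n(x_j=0\vee x_j=1)\ \wedge\ \Big(\big(\neg f\ \mathbf U\ (f\wedge\mathbf{XG}\neg f)\big)\to\theta\Big).$$

The first conjunct makes the $i$-th trajectory carry a number $c_i\in\{0,\ldots,M-1\}$, with binary digits $x_1,\ldots,x_n$, most significant first. The second requires $\theta$ whenever $f$ holds exactly once.

A position $p$ is *critical* for a sequence $c=c_1c_2\ldots$ if $\theta$ fails on the traces that carry $c$ and satisfy $f$ exactly at $p$. Let $\alpha_c$ be the trace whose $i$-th trajectory has domain $[0,4\pi]$, carries $c_i$, and has $x_0(t)=\cos t$.

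**Lemma 7.**

1. *If no sequence has more than $k$ critical positions, the constant budget $k$ is sufficient for $\Phi(\theta)$.*
2. *Every $\alpha_c$ is a model of $\Phi(\theta)$. In every translation, the split set of every accepted splitting of $\alpha_c$ contains all critical positions.*

*Proof.* Let $w$ be the word of a model. We show that its critical positions form a certificate. No type contains both $x_j=0$ and $x_j=1$, so raising $w$ can only add $f$. Suppose that $w'\ge w$ agrees with $w$ on the critical positions and is not in $L$. Then $f$ holds in $w'$ at exactly one position, which is critical. Hence $w'=w$, a contradiction. The first claim follows from Corollary 1.

The trace $\alpha_c$ is a model because $f$ holds at none of its positions. Each of its trajectories is imitated by the constant trajectory with $x_0=1$ and the same number, since that state is its first and last state and is also taken with derivative zero at time $2\pi$. If a critical position were unsplit, replacing it in this way would by $(*)$ give an accepted splitting of a trace that is not a model. ∎

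### 5.1 The number of split trajectories

**Theorem 3.** *For every $n\ge1$ there is a formula $\psi_n$ of size $O(n)$, with linear state constraints only, whose least sufficient constant budget is $2^{2^n}-1$.*

*Proof.* Let $\mathit{gt}_0$ and $\mathit{lt}_0$ be false, and for $j=1,\ldots,n$ define

$$\begin{aligned}
d_j&=(\neg f\wedge\neg \mathit{gt}_{j-1})\ \mathbf U\ \big(b_j\wedge(f\vee\neg \mathit{lt}_{j-1})\big),\\
\mathit{gt}_j&=\mathit{gt}_{j-1}\vee(\neg \mathit{lt}_{j-1}\wedge b_j\wedge\neg\mathbf Xd_j),\\
\mathit{lt}_j&=\mathit{lt}_{j-1}\vee(\neg \mathit{gt}_{j-1}\wedge\neg b_j\wedge\mathbf Xd_j).
\end{aligned}$$

Put $\psi_n=\Phi\big(\mathbf F(\mathbf{XF}f\wedge\neg \mathit{gt}_n\wedge\neg \mathit{lt}_n)\big)$. Each $j$ contributes a constant number of distinct subformulas.

Suppose that $f$ holds exactly at $p$, and let $\mu_i=\max(c_i,\ldots,c_p)$. We claim that:

* at $i\le p$, the formula $d_j$ gives the $j$-th digit of $\mu_i$;
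* at $i<p$, the formulas $\mathit{gt}_j$ and $\mathit{lt}_j$ say that the first $j$ digits of $c_i$ form a number respectively greater or smaller than those of $\mu_{i+1}$.

We use induction on $j$ and, for each $j$, downward induction on $i$. At $p$, the formula $d_j$ reduces to $b_j$. At $i<p$ it reduces to $b_j$ if $\mathit{gt}_{j-1}$ holds, to $\mathbf Xd_j$ if $\mathit{lt}_{j-1}$ holds, and to $b_j\vee\mathbf Xd_j$ otherwise. In each case this is the $j$-th digit of $\max(c_i,\mu_{i+1})$. The claim for $\mathit{gt}_j$ and $\mathit{lt}_j$ then follows from their definitions.

Thus $p$ is critical if and only if no $i<p$ has $c_i=\mu_{i+1}$. Equivalently, *every interval ending at $p$ attains its maximum only once*.

To count the critical positions of an arbitrary sequence, let $S_p$ list from left to right the values $c_i$, for $i\le p$, such that $c_i=\max(c_i,\ldots,c_p)$. This list is nonincreasing, and it is strictly decreasing exactly when $p$ is critical. The list $S_{p+1}$ arises from $S_p$ by deleting the entries smaller than $c_{p+1}$ and appending $c_{p+1}$. It is therefore lexicographically greater than $S_p$, where a proper extension counts as greater. Hence all the lists are distinct. There are $2^M-1$ nonempty strictly decreasing lists, so there are at most $2^M-1$ critical positions.

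This number is attained. For $1\le p<2^M$, let $c_p$ be the exponent of the largest power of $2$ dividing $p$, and continue arbitrarily. Between two integers with the same exponent lies one with a larger exponent, so all these positions are critical. Lemma 7 concludes the proof. ∎

### 5.2 The number of locations

The second family says that if $f$ holds exactly once, then the number carried at that position has occurred before:

$$\varphi_n=\Phi\Big(\mathbf F\Big(\mathbf{XF}f\wedge\bigwedge_{j=1}^n\big(b_j\leftrightarrow\mathbf F(f\wedge b_j)\big)\Big)\Big).$$

Properties of this kind give the classical doubly exponential lower bound for *deterministic* automata [10]. A nondeterministic automaton escapes that bound by guessing the repeated number. The next theorem shows that guessing no longer helps when splits are scarce.

**Theorem 4.** *For every $n\ge1$, the formula $\varphi_n$ has size $O(n)$ and the following properties.*

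1. *The constant budget $2^n$ is sufficient.*
2. *Every translation that meets a budget with $\liminf_k g(k)/k<2^{-n}$ has at least $2^{2^n-1}$ locations.*
3. *For every translation with $m$ locations there is a periodic model such that, in every accepted splitting and in every period, the fraction of unsplit trajectories is at most $(2\log_2m+4)/2^n$.*

*Proof.* The critical positions are the first occurrences of numbers. There are at most $M$ of them, so Lemma 7 gives the first claim.

Fix a translation with $m$ locations. For a set $R\subseteq\{0,\ldots,M-1\}$ containing $0$, let $\alpha_R$ be the trace $\alpha_c$ where $c$ lists $R$ in increasing order, over and over. We call each listing a *round*. All rounds start from the same valuation, whatever $R$ is.

Suppose that for some sets $R$ we have selected a splitting of $\alpha_R$, an accepting run on it, and a round. Let $\ell_R$ be the location at the start of that round, and let $U_R$ be the set of numbers whose trajectories are unsplit in it. We claim that

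$$\ell_R=\ell_{R'}\quad\text{implies}\quad U_R\subseteq R'.\tag{1}$$

Follow the run for $R'$ until it enters its selected round, and continue with the run for $R$ from the start of its selected round. The location and the valuation agree at the junction, so this is an accepting run. It reads a splitting of some $\alpha_c$, where $c$ consists of finitely many rounds of $R'$ followed by rounds of $R$. A number in $U_R\setminus R'$ would have its first occurrence in $c$ at an unsplit position, contradicting Lemma 7. This proves (1).

For the second claim, a splitting that cuts every round has at least $\lfloor k/M\rfloor$ split positions in $[1,k]$ for every $k$, so its split set is not within $g$. Hence for every $R$ we can select a round with $U_R=R$. Applying (1) in both directions shows that the $2^{M-1}$ locations $\ell_R$ are distinct.

For the third claim, put $h=\lfloor\log_2m\rfloor+3$. Since $M-1$ is odd, exactly $2^{M-2}$ sets $R$ contain $0$ and have more than $M/2$ elements. Suppose that for each of them we could select a round with $|U_R|\ge h$. By (1), each location would equal $\ell_R$ for at most $2^{M-h}$ sets. This gives $m\ge2^{h-2}>m$, a contradiction. So for one of these sets $R$, every round of every accepted splitting of $\alpha_R$ has at most $\log_2m+2$ unsplit trajectories, out of more than $M/2$. ∎

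In particular, every translation of $\varphi_n$ with $2^{O(n)}$ locations leaves only an $O(n/2^n)$ fraction of some model unsplit, although $2^n$ split trajectories in the whole infinite trace would be enough. The same obstacle applies to any replacement for the formula translation $\pi$ of [4].

**Corollary 2.** *Let $\chi$ be a formula with positive flow constraints, over the variables of $\varphi_n$ and the actions $A\cup\{T\}$. Suppose that a trace satisfies $\varphi_n$ if and only if one of its splittings satisfies $\chi$. Then $\varphi_n$ has a periodic model on which every splitting that satisfies $\chi$ leaves at most an $O(|\chi|/2^n)$ fraction of each period unsplit.*

*Proof.* A formula $\chi$ with positive flow constraints has a BHA with $2^{O(|\chi|)}$ locations that accepts exactly its models [3, 4]. This BHA is a translation of $\varphi_n$, and Theorem 4 applies. ∎

Leaving a fixed positive fraction of every model unsplit thus requires a positive formula of size $\Omega(2^n)$.

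## 6 Conclusion

We have measured the splitting needed to translate HyLTL with state constraints into hybrid automata over the same variables. Any sublinear budget that suffices can be replaced by one that grows arbitrarily slowly, and any constant budget by a doubly exponential one. These savings are always attained by an automaton of doubly exponential size. In the worst case, an automaton of singly exponential size, such as those of [4], attains almost none of them.

Several questions remain. For linear formulas, we do not know whether the best density of splits is computable. The formulas of Theorem 3 share subformulas, and we do not know whether the same bound holds when size is measured by written length, as it does for Theorem 4. Finally, our results do not cover formulas that constrain derivatives, or automata with auxiliary variables.

## References

[1] S. Aaronson, D. Grier, L. Schaeffer. *A quantum query complexity trichotomy for regular languages.* FOCS 2019. arXiv:1812.04219.

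[2] M. J. J. Branco, J.-É. Pin. *Equations defining the polynomial closure of a lattice of regular languages.* ICALP 2009.

[3] D. Bresolin. *HyLTL: a temporal logic for model checking hybrid systems.* HAS 2013. arXiv:1308.5336.

[4] D. Bresolin. *Improving HyLTL model checking of hybrid systems.* GandALF 2013. arXiv:1307.4470.

[5] J. R. Büchi. *On a decision method in restricted second order arithmetic.* Logic, Methodology and Philosophy of Science, 1962.

[6] J. Canny. *Some algebraic and geometric computations in PSPACE.* STOC 1988.

[7] H. Gimbert, C. Mascle, P. Totzke. *Optimal sequential flows.* arXiv:2511.13806.

[8] S. Iosti, D. Kuperberg, Q. Moreau. *Positive and monotone fragments of FO and LTL.* ICALP 2025.

[9] D. Kuperberg. *Positive first-order logic on words and graphs.* Logical Methods in Computer Science 19(3), 2023.

[10] O. Kupferman, M. Y. Vardi. *From linear time to branching time.* ACM Transactions on Computational Logic 6(2), 2005.

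[11] T. Place, M. Zeitoun. *A generic characterization of Pol(C).* arXiv:1802.06141.

[12] S. Safra. *On the complexity of ω-automata.* FOCS 1988.

[13] A. P. Sistla, E. M. Clarke. *The complexity of propositional linear temporal logics.* Journal of the ACM 32(3), 1985.

[14] M. Y. Vardi, P. Wolper. *An automata-theoretic approach to automatic program verification.* LICS 1986.

[15] A. Weber, H. Seidl. *On the degree of ambiguity of finite automata.* Theoretical Computer Science 88(2), 1991.
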